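# A Bandwidth Law for Location-Aware Edge Caching from Hits Alone

Claude

*Autonomous unpublished manuscript*

**Abstract**—Location-aware edge caching predicts the demand for a file from its recent demand, using a linear model whose coefficients belong to the location and whose noise has no known statistics. An edge node that sees only its own hits lacks the recent demand of the files it left out. This paper determines what such a node can achieve. For every coefficient vector, stable or not, and every noise amplitude, cache size, library size and horizon, the minimax regret against the best cache of each slot is given by one explicit formula, up to logarithmic factors and a polynomial in the model order. The location enters only through a bandwidth: the fraction of frequencies at which its dynamics amplify the noise to a given height. A single policy attains this regret at all locations, without knowing the coefficients or the noise amplitude, at an additional vanishing cost that is unavoidable in general. A second policy runs in time polynomial in all parameters. It has the same guarantee when hits are observed exactly, and the same regret floor when they are noisy.

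## I. Introduction

Caching at the network edge relieves the backhaul only if the few stored files are the ones users are about to request. Popularity changes with time and differs between places, so each edge node (EN) has to predict its own demand.

Yang *et al.* [1] model this demand as a linear function of file attributes, with one unknown coefficient vector per location. They argue that the noise in such a model cannot be described statistically. Using an $H_\infty$ filter, they give a bound on the time-averaged regret whose non-vanishing part, the *floor*, is proportional to the cache size, the noise amplitude and a filter threshold.

Their analysis takes the attributes of all files as given. In their experiments, the attributes are the view counts of the previous seven days, whereas their algorithms observe the demand of cached files only. An EN that must collect its own counts can therefore obtain the attributes of a file only by caching it. Meanwhile, noise accumulates unseen in every other file. This raises two questions. What is the smallest achievable regret at a given location? Can it be reached without knowing the location's coefficients or noise?

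We answer both. Suppose that $c$ of $F$ files are cached and that hit counts are measured with variance $\sigma^2\ge0$. Let $B(\Delta)$ be the fraction of frequencies at which the local dynamics amplify the noise to height $\Delta$ or more. The optimal floor is, up to the factors stated below,
$$\Phi=\sup_{0<\Delta\le1}\ \Delta\,\min\Big\{c,\ F\Big(1+\frac{\sigma^2}{\Delta^2}\Big)B(\Delta)\Big\}.$$
Informally, each file can make a fresh excursion of height $\Delta$ once in $1/B(\Delta)$ slots. Detecting it takes $1+\sigma^2/\Delta^2$ placements, each costing about $\Delta$. The EN either pays this price for all $F$ files or loses $\Delta$ in each of its $c$ positions.

The paper makes three contributions.

- We characterize the minimax regret for every coefficient vector and horizon (Theorem 1). No stability, excitation or frequency separation condition is needed.
- We give one policy that matches this regret at every location, up to an additive $\sqrt{F/T}$ over $T$ slots (Theorem 2). This term cannot be removed in general (Theorem 3). The policy runs in polynomial time for each fixed model order.
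- We give a policy that runs in polynomial time in the model order as well (Theorem 4). It learns popularity curves directly and never estimates the coefficients.

Section II discusses earlier work, and Section III sets up the model. Sections IV and V treat known and unknown location features, respectively. Section VI evaluates the formula, and Section VII concludes. Proofs are in the appendices.

## II. Related Work

Blasco and Gündüz formulated caching from observed hits as a bandit problem with fixed popularity [2]. Müller *et al.* added user contexts [3], and Yang *et al.* used location features [1]. Both contextual approaches receive their contexts at no cost.

Time-varying demand has been studied in non-stationary bandits. Besbes *et al.* bounded the regret through total variation [4]. Jia *et al.* showed that smoothness helps [5], and Suk found the minimax rate for all Hölder classes and attained it adaptively [6]. These guarantees do not exploit fast but predictable changes, such as a weekly cycle. Seasonal and oscillating rewards are treated in [7], [8]. Slivkins and Upfal considered Brownian rewards [9], and Chen *et al.* gave upper and lower bounds for Gaussian autoregressions of order one [10]. We know of no earlier characterization for general recurrences with arbitrary bounded disturbances, even with known coefficients.

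Estimating a fully observed signal that obeys an unknown differential or difference inequality goes back to Nemirovski and his collaborators [11], [12]. Ostrovskii obtained nearly optimal bounds for exact recurrences [13]. In caching, observations have a price, and most of each signal is never seen.

We use several known ideas. Accuracy levels come from Auer [14], majority voting from Littlestone [15], and random checks at many scales from Auer *et al.* [16]. Testing only where two predictors disagree follows Amortila *et al.* [17]. Our point estimator is that of Juditsky and Nemirovski [12], and Lemma 5 is a regularized version of the reproducing filters discussed in [13]. Lemma 1 is a finite-window relative of the comparison between peak and $H_\infty$ gains in [18]. Theorem 3 uses the hidden-change argument of [19].

## III. System Model and Problem Formulation

### A. Network Model

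Different ENs serve disjoint users and their regrets add, so we fix one EN. There are $F$ files of equal size, a cache of size $1\le c\le F/2$, and $T\ge2$ slots. File $f$ has normalized demand $\mu_f(t)\in[0,1]$ in slot $t$.

The EN caches a set $\mathcal F_t$ of at most $c$ files, possibly at random. For these files only, it observes $y_f(t)=\mu_f(t)+\xi_f(t)$. The errors $\xi_f(t)$ are independent $\mathcal N(0,\sigma^2)$ variables with $0\le\sigma\le1$. Exact observation, as in [1], is the case $\sigma=0$. Our upper bounds also hold for independent $\sigma$-sub-Gaussian errors.

### B. Content Popularity and Location Dynamics

The location has a feature vector $\boldsymbol\theta\in\mathbb R^d$, where $d\ge1$. For $d<t\le T$,
$$\mu_f(t)=a_f+\sum_{j=1}^d\theta_j\,\mu_f(t-j)+w_f(t),\qquad |w_f(t)|\le w.\tag{1}$$
The unknown constant $a_f$ represents static attributes such as genre. The disturbances may differ between files and are otherwise arbitrary.

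Let $\mathcal D(\boldsymbol\theta,w)$ be the set of demand arrays with values in $[0,1]$ that satisfy (1). The array is fixed before the policy runs. All policies know $c,F,T,d$ and $\sigma$.

### C. Problem Formulation

As in [1], the time-averaged regret is measured against the best cache of each slot:
$$R(T)=\frac1T\,\mathbb E\sum_{t=1}^T\Big(\max_{|S|=c}\sum_{f\in S}\mu_f(t)-\sum_{f\in\mathcal F_t}\mu_f(t)\Big).\tag{2}$$
Put $P(z)=1-\sum_j\theta_jz^j$, and define
$$B(\Delta)=\frac1{2\pi}\big|\{\omega\in[0,2\pi):\Delta|P(e^{i\omega})|\le w\}\big|,\qquad \kappa(\Delta)=1+\frac{\sigma^2}{\Delta^2},\tag{3}$$
$$\Phi=\sup_{0<\Delta\le1}\Delta\min\{c,F\kappa(\Delta)B(\Delta)\},\qquad \Psi=\sup_{0<\Delta\le1}\Delta\min\{c,F\kappa(\Delta)/T\}.\tag{4}$$
The term $\Psi$ is the cost of learning constant demands. It is within a factor of two of $\min\{c,\ F/T+\sigma\sqrt{cF/T}\}$, and $\Psi\ge c/T$. For $0<\Delta\le1$, the definitions give
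$$\Delta\min\{cT,\ F\kappa(\Delta)(1+TB(\Delta))\}\le T(\Phi+\Psi).\tag{5}$$

Throughout, $\Lambda=\lceil C_0d\ln(FT)\rceil$ for a sufficiently large absolute constant $C_0$. The symbols $O$ and $\Omega$ hide absolute constants only. We write $\|x\|_V^2=x^\top Vx$.

## IV. Bandwidth Based Popularity Prediction and Edge Caching

In this section $\boldsymbol\theta$ and $w$ are known. The components introduced here are reused in Section V.

### A. Local Approximation of Demand

Let $Q(z)=\sum_{j=0}^dQ_jz^j$ be a nonzero real polynomial, and let $u$ be a sequence on an interval $I$ of slots. Set $(Qu)(t)=\sum_jQ_ju(t-j)$ whenever $t,t-d\in I$. Call $u$ *$Q$-exact* if $Qu$ is constant. Such sequences form a space of dimension at most $d+1$, and exactness is preserved by restriction and translation. Distances between sequences are in the maximum norm.

**Lemma 1.** *Let $|I|=n\le T$, and let $Qu$ be within $w$ of a constant. If $\{\omega:\Delta|Q(e^{i\omega})|\le w\}$ occupies less than a fraction $1/n$ of the circle, then $u$ is within $\Lambda\Delta$ of a $Q$-exact sequence.*

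The proof is in Appendix A. Call a length $n\le T$ *admissible* for $\Delta$ if $n=1$ or $nB(\Delta)<1$. On any interval of admissible length, each $\mu_f$ is within $\Lambda\Delta$ of a $P$-exact sequence.

### B. MPUC Caching Algorithm

Fix parameters $D\ge\Lambda$, $\Gamma\ge8\sqrt D$ and $\Delta_{\min}\ge1/T$. Put
$$r_l=2^{-l},\qquad \Delta_l=r_l/\Gamma,\qquad \kappa_l=\kappa(\Delta_l).$$
The *levels* $l=1,\dots,L$ are the positive integers with $\Delta_l\ge\Delta_{\min}$. Thus $L\le\Lambda$ and $r_L\le2\Gamma\Delta_{\min}$.

A *tracker* is attached to a level $l$, a file $f$, a window of consecutive slots, and a *dictionary* of $m$ sequences on that window with values in $[-1,1]$. Let $\phi(t)\in\mathbb R^m$ list their values at $t$. From its stored slots $s$, the tracker computes
$$V=T^{-4}I+\sum_s\phi(s)\phi(s)^\top,\qquad \hat\mu(t)=\phi(t)^\top V^{-1}\sum_s\phi(s)y_f(s).$$
It is *resolved* at $t$ if $\|\phi(t)\|_{V^{-1}}^2\le1/\kappa_l$. It stores an observation only when unresolved. A tracker with an empty dictionary is resolved and predicts zero.

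The dictionary *covers* $f$ if, on the window, $\mu_f$ is within $r_l/(8\sqrt D)$ of $\phi^\top\alpha$ for some $\|\alpha\|_2\le T$.

**Lemma 2.** *Let $2m\ln(1+T^5)\le D$. The tracker stores at most $D\kappa_l$ observations. Outside an event of conditional probability $e^{-D/4}$, given the history before the window, coverage implies that all its resolved predictions have error at most $r_l/2$.*

We next combine the levels in one slot. Let $\ell_f$ be the largest $l\le L$ such that levels $1,\dots,l$ are all resolved for $f$. Start from $\bar\mu_0=1/2$. For $1\le l\le\ell_f$, let $\bar\mu_l$ be the level-$l$ prediction projected onto $[\bar\mu_{l-1}-r_{l-1},\bar\mu_{l-1}+r_{l-1}]$. The *index* of $f$ is
$$U_f=\bar\mu_{\ell_f}+r_{\ell_f}.$$
The projections limit the harm that a wrong fine level can do.

Let $S$ hold the $c'$ files with the largest indices, where $1\le c'\le c$, and let $\tau=\min_{f\in S}U_f$. A pair $(l,f)$ with $l\le\ell_f$ is a *failure* if its prediction has error above $r_l$. It is *relevant* if $U_f\ge\tau-7r_l$. Let $Y_l$ count the files of $S$ that are unresolved at level $l$. Let $Z_l$ be the number of relevant failures at level $l$, truncated at $c$.

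**Lemma 3.** *For every set $S^*$ of $c'$ files,*
$$\sum_{f\in S^*}\mu_f-\sum_{f\in S}U_f\le7\sum_lr_lZ_l,\qquad \sum_{f\in S}(U_f-\mu_f)_+\le2cr_L+\sum_lr_l(4Y_l+7Z_l).$$

Both lemmas are proved in Appendix B.

**Algorithm 1 (MPUC: Multiscale Prediction with Upper Confidence).** Take $D=\Lambda$, $\Gamma=\Lambda^2$ and $\Delta_{\min}=1/T$. Level $l$ cuts the horizon into windows of the largest length admissible for $\Delta_l$; the last window may be shorter. Its dictionary is an orthonormal basis of the $P$-exact sequences on the window. Each slot has three steps.

1. *Predict:* Compute all indices.
2. *Place:* Cache $S$, with $c'=c$.
3. *Update:* Pass the observations to the trackers.

### C. Regret Analysis

**Theorem 1.** *For every $\boldsymbol\theta\in\mathbb R^d$ and $w\ge0$, MPUC satisfies*
$$R(T)=O\big(\Lambda^4(\Phi+\Psi)\big)$$
*on $\mathcal D(\boldsymbol\theta,w)$. Conversely, every policy, even one that knows $\boldsymbol\theta$ and $w$, satisfies*
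$$R(T)=\Omega\big(d^{-3}(\Phi+\Psi)\big)$$
*on some array in $\mathcal D(\boldsymbol\theta,w)$.*

The proof is in Appendix C. The two bounds concern the same $\boldsymbol\theta$, so they determine the difficulty of each location separately.

## V. Robust Popularity Prediction with Unknown Location Features

Without $\boldsymbol\theta$ and $w$, both the dictionaries and the window lengths must be learned. Errors in either can stay hidden among the uncached files. The following two algorithms expose them by random checks.

### A. VPRC Caching Algorithm

Let $\mathcal Q$ be the set of polynomials of degree at most $d$ whose coefficients are multiples of $(13dT)^{-d-2}$ and have maximum modulus one. For each $Q\in\mathcal Q$ and each interval, fix an orthonormal basis of the $Q$-exact sequences. A *witness* is a combination of one such basis with coefficients in $T^{-2}\mathbb Z\cap[-T,T]$.

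**Algorithm 2 (VPRC: Voting Prediction with Random Checks).** Use the parameters of MPUC, and set
$$q_l=\Lambda^{-3}\min\{1/F,\ \sqrt{\kappa_l/(FT)}\}.$$
Level $l$ keeps a set of *voters*, initially $\mathcal Q$. It also keeps a length $n_l$, initially the largest power of two not exceeding $T$.

The algorithm runs in episodes. From the start of an episode, level $l$ cuts the remaining horizon into windows of $n_l$ slots. It runs a fresh tracker for every window, file and voter, with the voter's basis as dictionary. For every power of two $n\le T$, it also cuts the remaining horizon into *blocks* of $n$ slots. Final windows and blocks may be shorter. Each triple of level, block and file draws an independent *rate* $\min\{1,q_l/\upsilon\}$, with $\upsilon$ uniform on $(0,1)$.

1. *Predict:* Level $l$ is resolved for $f$ if at least three quarters of its voters are resolved. It then predicts a median of the resolved predictions. Compute the indices and $S$, with $c'=c$.
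2. *Place:* Toss a fair coin.
   - Heads gives a *tracking slot*. Cache $S$ and pass the observations to the trackers.
   - Tails gives a *checking slot*. Each current triple independently issues a request with probability equal to its rate. Among the requests whose pair $(l,f)$ is relevant, *serve* one chosen uniformly, if there is any. Cache $S$, except that a served file outside $S$ replaces the file with the smallest index. Trackers receive nothing.
3. *Update:* For each level $l$, file $f$, block, voter $Q$ and witness $u$ on that block, form
$$\sum_t\Big[\operatorname{sign}\big(u(t)-\hat\mu^Q(t)\big)\big(y_f(t)-\hat\mu^Q(t)\big)-\tfrac58r_l\Big].\tag{6}$$
Here $\hat\mu^Q$ is the voter's prediction. The sum is over the elapsed slots of the block in which $(l,f)$ was served, $Q$ was resolved, and $|u(t)-\hat\mu^Q(t)|\ge3r_l/4$. Flag $Q$ at level $l$ if (6) exceeds $r_l\kappa_l$.

When at least one eighth of the voters of some level are flagged, remove them, clear all flags and start a new episode. If that level has no voters left, restore $\mathcal Q$ and halve $n_l$, unless $n_l=1$.

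### B. DPTA Caching Algorithm

VPRC searches a set of size $T^{O(d^2)}$. To avoid this search, we build dictionaries from observed curves. The difficulty is that a faulty window has partly passed by the time it is discovered. However, it is close to a combination of the following windows of the same file. Watching that file for longer must therefore reveal a new direction.

We need a point estimator for each level. Let $N=\lceil\Lambda\kappa_l\rceil$, $M=2N+1$ and $b_l=5N$. For real $h=(h_0,\dots,h_{2N})$, write $(h\star u)(t)=\sum_jh_ju(t+j)$ and
$$\|h\|_A=\sum_{k=0}^{2N}\Big|\sum_{j=0}^{2N}h_je^{-2\pi ijk/M}\Big|,\qquad [u]_t=\max_k\Big|\frac1M\sum_{j=0}^{2N}e^{2\pi ijk/M}u(t+j)\Big|.$$
Choose $\tilde h$ to minimize $[y_f-h\star y_f]_t$ subject to $\|h\|_A\le3\Lambda$, to additive accuracy $\Delta_l$. This is a second-order cone program. The *point estimate* of $\mu_f(t)$ is $(\tilde h\star y_f)(t)$, clipped to $[0,1]$. It uses only slots in $[t,t+b_l)$.

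**Algorithm 3 (DPTA: Dictionary Prediction with Triggered Audits).** Take $D=\Lambda^3$, $\Gamma=\Lambda^8$, and
$$\Delta_{\min}=\max\Big\{\frac1T,\Big(\frac{\sigma^2F}{c^2T}\Big)^{1/3}\Big\},\qquad X_l=\sqrt{FT\kappa_l\Delta_l},\qquad p_l=\frac1\Lambda\min\Big\{\frac1F,\frac{\Delta_l}{X_l}\Big\}.$$
Restart from scratch at slots $H=1,2,4,\dots$, and call each run a *phase*. In phase $H$, level $l$ keeps an initially empty dictionary for every length
$$n\in\{b_l,2b_l,4b_l,\dots\},\qquad n\le\min\{H/(2\Lambda),X_l\}.$$
A length is *available* if it is not under audit and has completed fewer than $\Lambda$ audits. Each new window uses the largest available length and its dictionary. If none is available, the window is *blind*: it lasts $b_l$ slots and all files count as unresolved.

1. *Predict:* Compute all indices. If some cache position is unreserved, draw at most one pair $(l,f)$, each with probability $p_l$. If $l\le\ell_f$, start a *check*, which reserves a position for $f$ for $b_l$ slots, beginning with the current slot.
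2. *Place:* If $k_t$ positions are reserved, cache their files together with $S$, where $c'=c-k_t$.
3. *Update:* Pass the observations to the trackers. When a check started at $t$ finishes, compare its point estimate of $\mu_f(t)$ with the level-$l$ prediction made at $t$. A difference above $3r_l/4$ raises an *alarm*.

An alarm ends the current window of level $l$, cancels that level's other checks, and starts an *audit*. Let $[s,s+n)$ be the window that contained $t$. The audit of length $n$ keeps $f$ in its reserved position through slot $s+(\Lambda+2)n-1$. It then adds $\Lambda$ sequences to the dictionary of length $n$, namely the point estimates on $[s+jn,s+(j+1)n)$ for $j=1,\dots,\Lambda$.

### C. Regret Analysis

**Theorem 2.** *VPRC uses $F\,T^{O(d^2)}$ arithmetic operations. Simultaneously for all $\boldsymbol\theta$, $w$ and arrays in $\mathcal D(\boldsymbol\theta,w)$,*
$$R(T)=O\Big(\Lambda^{13}\big(\Phi+\Psi+\sqrt{F/T}\big)\Big).$$

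If $\sigma^2c\ge1$, then either $\Psi=\Omega(\sqrt{F/T})$ or $\Psi=\Omega(c)$. Adaptation then costs only a power of $\Lambda$. With exact observations, $\Psi\le F/T$, and the additional term is a real cost.

**Theorem 3.** *Let $\sigma=0$, $P(z)=1-z$, $K\ge1$ and $T\ge729KF$. If one policy satisfies $R(T)\le K\Phi+\rho$ on $\mathcal D(\boldsymbol\theta,w)$ for every $w\ge0$, then $\rho\ge\frac1{432}\sqrt{F/(KT)}$.*

**Theorem 4.** *DPTA uses $\operatorname{poly}(d,F,T)$ arithmetic operations. Simultaneously for all $\boldsymbol\theta$, $w$ and arrays in $\mathcal D(\boldsymbol\theta,w)$,*
$$R(T)=O\Big(\Lambda^{16}\big(\Phi+\Psi+\sqrt{F/T}+(\sigma^2cF/T)^{1/3}\big)\Big).$$

The proofs are in Appendices D, E and F.

## VI. Examples and Discussions

### A. Evaluating the Floor

*1) No roots on the unit circle.* Let $G=\max_\omega1/|P(e^{i\omega})|$, which is the $H_\infty$ norm of a stable model. We have $B(\Delta)=0$ for $\Delta>wG$ and $B(\Delta)>0$ for $\Delta<wG$. Hence $\Phi\le c\min\{1,wG\}$, with equality in the limit $F\to\infty$. The $H_\infty$ norm is thus the large-library limit of the law.

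*2) Trends and cycles.* Suppose that $P$ has roots on the unit circle, and let $k$ be their largest multiplicity. Expanding $P$ at these roots gives $B(\Delta)\asymp\min\{1,(w/\Delta)^{1/k}\}$. Therefore
$$\Phi\asymp\min\Big\{c,\ Fw^{1/k}+c\big((F\sigma^2/c)^kw\big)^{1/(2k+1)}\Big\},$$
with constants depending only on $\boldsymbol\theta$. A floor of order $cw$, uniformly in $F$, is therefore possible only when $P$ has no root on the circle.

For $P=(1-z)^k$, $c=\sigma=1$ and $w=\lambda T^{-k}$, the last term gives total regret $T^{(k+1)/(2k+1)}\lambda^{1/(2k+1)}F^{k/(2k+1)}$. This is the rate of [6] for integer smoothness. A drifting weekly cycle, $P=1-z^7$, has the same $B$ as a drifting constant, $P=1-z$, even though its best files may change every day.

*3) The hardest location.* Cartan's lemma states that the set where a monic polynomial of degree $d$ has modulus at most $h^d$ is covered by discs of total radius at most $2eh$. Applied to $z^dP(1/z)$, it gives $B(\Delta)\le2e(w/\Delta)^{1/d}$. For $P=(1-z)^d$ we have $B(\Delta)\ge\min\{1,(w/\Delta)^{1/d}/\pi\}$. So polynomial trends maximize $\Phi$ among all models of order $d$, up to an absolute constant.

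### B. Discussions

The powers of $\Lambda$ are not optimized, and the results concern scaling rather than practical constants. When $\boldsymbol\theta$ and $w$ are known and $\Phi>0$, restarting MPUC every $\lceil4cF/\Phi^2\rceil$ slots makes the factor multiplying the floor independent of $T$.

For $\sigma>0$, the transient in Theorem 4 can exceed that in Theorem 2. We do not know whether this gap can be closed in time polynomial in $d$.

## VII. Conclusion

When an EN predicts popularity from its own hits, its optimal regret is determined by the bandwidth over which the local dynamics amplify noise. We proved matching bounds for every location and showed that one policy attains them without knowing the location's coefficients or noise level. The sharp dependence on the model order remains open.

## Appendix A: Proof of Lemma 1

Assume $w>0$, since otherwise $u$ is exact. Write $Qu=a+\varepsilon$ with $|\varepsilon|\le w$. For uniform $\omega_0$, the expected number of points $\omega_k=\omega_0+2\pi k/n$, $0\le k<n$, in the given set is below one. Fix $\omega_0$ for which there are none. Then $G_k=1/Q(e^{i\omega_k})$ satisfies $|G_k|<\Delta/w$. Put
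$$g(j)=\frac1n\sum_kG_ke^{-i\omega_kj},\qquad v(t)=\operatorname{Re}\sum_sg(t-s)\varepsilon(s).$$
We have $(Qg)(0)=1$ and $(Qg)(j)=0$ for $0<|j|<n$. Thus $Qv=\varepsilon$, and $u-v$ is exact. Since $|g|$ has period $n$, we get $|v|\le w\sum_{j=0}^{n-1}|g(j)|$.

For real $x$, the number $\operatorname{Re}G_k-x$ has the sign of $\operatorname{Re}Q-x|Q|^2$ at $e^{i\omega_k}$. This trigonometric polynomial has degree at most $d$, so there are at most $2d$ cyclic sign changes. Integrating over $|x|<\Delta/w$ bounds the cyclic variation of $\operatorname{Re}G_k$ by $4d\Delta/w$. The same holds for the imaginary part. Summation by parts now gives, for $0<j<n$,
$$|g(j)|\le\frac{8d\Delta/w}{n|1-e^{2\pi ij/n}|}\le\frac{2d\Delta/w}{\min\{j,n-j\}}.$$
Also $|g(0)|\le\Delta/w$. Hence $|v|\le(1+4d(1+\ln n))\Delta\le\Lambda\Delta$. ∎

## Appendix B: Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* Let $V_0=T^{-4}I$. The stored vectors satisfy $\sum\|\phi(s)\|_2^2\le Tm$. The arithmetic–geometric mean inequality gives
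$$\ln(\det V/\det V_0)\le m\ln(1+T^5)\le D/2.$$
Each stored observation raises the left side by at least $\ln(1+1/\kappa_l)\ge1/(2\kappa_l)$. This proves the count.

We use [20, Theorem 1]. For predictable vectors and conditionally $\sigma$-sub-Gaussian errors, it states that with probability at least $1-\delta$, at all times,
$$\Big\|\sum_s\phi(s)\xi_f(s)\Big\|_{V^{-1}}^2\le\sigma^2\ln(\det V/\det V_0)+2\sigma^2\ln(1/\delta).$$
For $\delta=e^{-D/4}$, the right side is at most $\sigma^2D$.

Suppose $\mu_f=\phi^\top\alpha+\varepsilon$ with $|\varepsilon|\le\epsilon=r_l/(8\sqrt D)$ and $\|\alpha\|_2\le T$. Then
$$\hat\mu(t)-\phi(t)^\top\alpha=\phi(t)^\top V^{-1}\Big(\sum_s\phi(s)\xi_f(s)+\sum_s\phi(s)\varepsilon(s)-T^{-4}\alpha\Big).$$
The three vectors have $V^{-1}$-norms at most $\sigma\sqrt D$, $\epsilon\sqrt{D\kappa_l}$ and $1/T$. Both $\sigma/\sqrt{\kappa_l}$ and $1/T$ are at most $\Delta_l\le\epsilon$. A resolved prediction therefore has error at most $4\sqrt D\epsilon=r_l/2$. ∎

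*Proof of Lemma 3.* Projection onto an interval containing $\mu_f$ does not increase the error. By induction, $|\bar\mu_l-\mu_f|\le r_l$ before the first failure. If the first failure is at level $k$, the remaining projections move $\bar\mu$ by at most $2r_{k-1}$ in total. Thus
$$\begin{aligned}&0\le U_f-\mu_f\le2r_{\ell_f}&&\text{if $f$ has no failure},\\&|U_f-\mu_f|\le7r_k&&\text{if its first failure is at level $k$}.\end{aligned}\tag{7}$$

We have $\sum_{S^*}\max\{U_f,\tau\}\le\sum_SU_f$. If $\mu_f>\max\{U_f,\tau\}$, then by (7) the file has a first failure at some level $k$, this failure is relevant, and the excess is at most $7r_k$. This gives the first inequality.

All failures in $S$ are relevant. A file in $S$ with no failure contributes at most $2r_L$ if $\ell_f=L$. Otherwise it contributes at most $4r_{\ell_f+1}$ and is counted in $Y_{\ell_f+1}$. This gives the second inequality. ∎

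In all upper bounds below we may assume $L\ge1$, and hence $T\ge2\Gamma$. Indeed, if $L=0$, then $R(T)\le c\le2\Gamma c\Delta_{\min}$, which is within the claimed bounds. Events of probability at most $1/T$ contribute only $O(c/T)=O(\Psi)$.

## Appendix C: Proof of Theorem 1

*Upper bound.* By Lemma 1, on each level-$l$ window every demand is within $\Lambda\Delta_l\le r_l/(8\sqrt D)$ of an exact sequence. That sequence is bounded by two, so its coefficient norm is at most $2\sqrt T\le T$. All files are therefore covered. By Lemma 2, with probability at least $1-1/T$ there are no failures.

Level $l$ has at most $1+2TB(\Delta_l)$ windows, so
$$\sum_tY_l\le\min\{cT,\ FD\kappa_l(1+2TB(\Delta_l))\}.$$
By (5), $r_l\sum_tY_l=O(\Lambda^3T(\Phi+\Psi))$. Also $cr_L\le2\Gamma\Psi$. Summing Lemma 3 over slots and levels proves the upper bound.

For the lower bound we need a growth estimate.

**Lemma 4.** *Suppose that $Q$ has degree at most $d$ and that $|Q|\le\epsilon$ on a fraction $B>0$ of the circle. Put $\beta=\pi B/d$. For some $\omega_0$, the value $|Q(e^{i(\omega_0+x)})|$ is at most $\epsilon$ for $|x|\le\beta$, and at most $\epsilon(13|x|/\beta)^d$ for $\beta\le|x|\le\pi$.*

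*Proof.* The function $|Q|^2-\epsilon^2$ is a trigonometric polynomial of degree at most $d$. Apart from isolated points, the set thus consists of at most $d$ arcs, and one has length at least $2\beta$. Let $\omega_0$ be its center. Lagrange interpolation at the angles $\omega_0+\beta(j/d-1/2)$, $0\le j\le d$, bounds the value for $|x|\ge\beta$ by
$$\epsilon\Big(\frac{3|x|}2\Big)^d\Big(\frac{\pi d}{2\beta}\Big)^d\sum_{j=0}^d\frac1{j!(d-j)!}\le\epsilon\Big(\frac{3\pi e|x|}{2\beta}\Big)^d.$$
Finally, $3\pi e/2<13$. ∎

*Step 1: An excursion allowed by the model.* Fix $\Delta\in(0,1]$ with $B=B(\Delta)>0$. Apply Lemma 4 to $P$ with $\epsilon=w/\Delta$. Set $m=\lceil13d/B\rceil$ and $n=(d+2)m$.

Let $\chi$ be the $(d+2)$-fold convolution of the uniform distribution on $\{0,\dots,m-1\}$. Then $0\le\chi\le1/m$, and its Fourier transform has modulus at most $\min\{1,\pi/(m|x|)\}^{d+2}$ on $[-\pi,\pi]$. For $v(t)=m\Delta\chi(t)e^{-i\omega_0t}$, Fourier inversion and Lemma 4 give
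$$|Pv|\le\frac{mw}{2\pi}\int_{-\pi}^{\pi}\min\Big\{1,\frac\pi{m|x|}\Big\}^2dx\le2w.$$
Since $\sum|v|=m\Delta$, one of the four sequences $\pm\frac14\operatorname{Re}v$, $\pm\frac14\operatorname{Im}v$, call it $u$, satisfies
$$|u|\le\Delta/4,\qquad \sum_tu(t)_+\ge m\Delta/16.\tag{8}$$
Moreover $|Pu|\le w$, and both $u$ and $Pu$ vanish outside $\{0,\dots,n-1\}$.

*Step 2: The cost of one block.* Consider any $u$ satisfying (8) on a block of $n\ge m$ slots. Put $\delta=m\Delta/(32n)$ and $\tau=1/2+\delta$.

Form $c$ groups of files. Each has one anchor with demand $\tau$, and $K=\lfloor F/c\rfloor-1\ge F/(3c)$ candidates with demand $1/2$. Other files have demand zero. Independently for each group and block, with probability $1/2$, add $u$ to one uniformly chosen candidate.

At most $c$ demands exceed $\tau$, and at least $c$ reach it. The regret in a slot is therefore at least
$$\sum_{f\notin\mathcal F_t}(\mu_f-\tau)_++\sum_{f\in\mathcal F_t}(\tau-\mu_f)_+.$$
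Fix a group and a block, and condition on the choices for all the others. Let $\mathbb P_0$ be the law with no excursion there, and $\mathbb P_f$ the law with an excursion on $f$. Let $N_f$ count the placements of $f$ in the block, and put $k=\min\{\kappa(\Delta),m\}$.

If $\sum_f\mathbb E_0N_f\ge Kk/128$ over the group's candidates, the group costs $\Omega(\delta Kk)$ in expectation.

Otherwise, at least half of the candidates have $\mathbb E_0N_f\le k/64$. For these, the total variation distance between $\mathbb P_0$ and $\mathbb P_f$, up to the end of the block, is at most $1/4$:

- If $\sigma\le\Delta$, it is at most $\mathbb P_0(N_f\ge1)\le1/32$.
- If $\sigma>\Delta$, Pinsker's inequality bounds it by $\sqrt{\mathbb E_0N_f\,\Delta^2/(64\sigma^2)}\le1/4$.

Markov's inequality gives $\mathbb P_0(N_f>m/16)\le1/4$. Hence $\mathbb P_f(N_f\le m/16)\ge1/2$. On this event the missed gain is at least
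$$\sum_t(u(t)-\delta)_+-\frac m{16}\cdot\frac\Delta4\ge\frac{m\Delta}{64}.$$
In both cases the group costs $\Omega\big(\frac mn\Delta\min\{K\kappa(\Delta),m\}\big)$. Summing over groups, the expected regret per slot of the block is
$$\Omega\Big((m/n)^2\,\Delta\min\{c,\ F\kappa(\Delta)/m\}\Big).\tag{9}$$

*Step 3: Conclusion.* Constant demands belong to every $\mathcal D(\boldsymbol\theta,w)$. Taking $m=n=T$ and $u\equiv\Delta/4$ in (9), for arbitrary $\Delta\in(0,1]$, gives $\Omega(\Psi)$.

Now take $u$ from Step 1. If $n\le T$, use $\lfloor T/n\rfloor$ blocks. The translates of $Pu$ have disjoint supports, so (1) holds. Since $m\le14d/B$, (9) gives $\Omega(d^{-3}\Delta\min\{c,F\kappa(\Delta)B\})$. If $n>T$, then $B\le42d^2/T$, and the same bound follows from $\Omega(\Psi)$. Taking the supremum over $\Delta$ finishes the proof. ∎

## Appendix D: Proof of Theorem 2

There are $T^{O(d^2)}$ voters and witnesses, which gives the running time. On any interval, each of these numbers is at most $e^{\Lambda^2}$.

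*Step 1: One voter is good.* Divide $P$ by its largest coefficient modulus and round to obtain $Q^*\in\mathcal Q$. If $u$ is $P$-exact and $|u|\le2$, then $Q^*u$ is within $w'=2(d+1)(13dT)^{-d-2}$ of a constant.

The set $\{|Q^*|\le w'T\}$ occupies less than a fraction $1/T$ of the circle. Otherwise Lemma 4 would give $1\le\max|Q^*|\le w'T(13dT)^d<1$. By Lemma 1, $u$ is within $\Lambda/T$ of a $Q^*$-exact sequence.

Consequently, on an interval of length admissible for $\Delta_l$, every $\mu_f$ is within $2\Lambda\Delta_l$ of a $Q^*$-exact sequence. So $Q^*$ covers every file there, and each $\mu_f$ is within $3\Lambda\Delta_l\le r_l/16$ of some witness.

*Step 2: The tests are correct.* The signs and the included slots in (6) are predictable. Ville's inequality, applied to the exponential supermartingale with parameter $r_l/(16\sigma^2)$, shows that the signed noise in the first $j$ terms has modulus at most
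$$r_lj/32+r_l\kappa_l\quad\text{for all }j,\tag{10}$$
except with probability $2e^{-\Lambda^4/16}$. For $\sigma=0$ this is trivial. By a union bound, with probability at least $1-1/(2T)$, (10) holds for all tests and the conclusion of Lemma 2 holds for all trackers of $Q^*$. Call this event $\mathcal G$.

On $\mathcal G$, if $n_l$ is admissible, each term for $Q^*$ is at most $-r_l/8$ apart from noise. So $Q^*$ is not flagged.

Next, take a block of admissible length and a witness within $r_l/16$ of $\mu_f$. For any voter, each included term is at least $r_l/16$ apart from noise. Every served slot in which the voter is resolved with error above $r_l$ is included. On $\mathcal G$, more than $64\kappa_l$ such slots therefore flag the voter.

At a failure, at least $3/8$ of the voters are resolved with error above $r_l$. Given $j$ served failures of $(l,f)$, at least $1/8$ of the voters are thus wrong in more than $j/4$ of them. We conclude:

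> On $\mathcal G$, an episode ends once $256\kappa_l$ failures of one pair $(l,f)$ have been served in one block of admissible length.

*Step 3: Episodes and windows.* Let $n_l^*\le T$ be the largest power of two admissible for $\Delta_l$. Then $T/n_l^*\le2+2TB(\Delta_l)$. On $\mathcal G$ we always have $n_l\ge n_l^*$.

Each episode ending removes at least an eighth of the voters of some level. There are thus $O(\Lambda^2)$ endings per level and length, and $O(\Lambda^4)$ episodes. The numbers of level-$l$ windows, and of blocks of nominal length $n_l^*$, that are actually entered are both at most
$$W_l=O\big(\Lambda^4+TB(\Delta_l)\big).$$
When a file that is unresolved at level $l$ is cached in a tracking slot, more than a quarter of the voters store the observation. By Lemma 2,
$$\sum_{\text{tracking }t}Y_l\le\min\{cT,\ 4FD\kappa_lW_l\}.\tag{11}$$

*Step 4: Failures.* Fix a level and the history before an episode. Condition on all later coins and on the noise in tracking slots, and imagine that the episode never ends. Trackers ignore checking slots. So the predictions, indices and relevant failures of this run are now fixed, and they are independent of the rates and requests. The real run agrees with this one until the episode ends.

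For a file $f$ and a block $I$ of nominal length $n_l^*$, let $z_{f,I}$ count the relevant failures of $(l,f)$ so far in checking slots of $I$. Put $k=\Lambda^2\kappa_l$. Let $t^*$ be the first slot, if any, at which
$$\sum_{(f,I):\,z_{f,I}\ge k}z_{f,I}\ge\Lambda k/q_l.$$
A pair with $z=z_{f,I}\ge k$ has rate at least $k/z$ with probability $\min\{1,q_lz/k\}$. By independence, some pair has this property at $t^*$, except with probability $e^{-\Lambda}$. By a Chernoff bound, that pair issues at least $k/2$ requests in those $z$ slots, except with probability $e^{-k/8}$.

Each level-$l$ rate has mean at most $q_l(1+\ln(1/q_l))\le\Lambda q_l$. The number of requests in a slot is therefore a sum of independent indicators with mean at most one. It exceeds $\Lambda$ with probability at most $1/\Lambda!$. Given the requests, if no slot has more than $\Lambda$ of them, each relevant request is served with probability at least $1/\Lambda$, independently across slots. Hence at least $k/(4\Lambda)\ge256\kappa_l$ of the pair's failures are served, except with probability $e^{-k/(16\Lambda)}$.

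Over all levels and episodes, these exceptions have total probability at most $1/(2T)$. Outside them and on $\mathcal G$, Step 2 shows that every episode ends by its $t^*$. Slot $t^*$ itself adds at most $F$ failures. Therefore
$$\sum_{\text{checking }t}Z_l\le\min\Big\{cT,\ O\big(\Lambda^4(\Lambda k/q_l+F)\big)+FkW_l\Big\}.\tag{12}$$

*Step 5: Regret.* Serving $(l,f)$ with $f\notin S$ adds at most $\tau-\mu_f$ to the sum of the bounds in Lemma 3. By relevance and (7), this is at most $14r_l+7\sum_jr_jZ_j$. Here we use that a first failure at a level $j\le l$ is also relevant. The expected number of level-$l$ requests is at most $FT\Lambda^2q_l$. Since $\Delta_l\sqrt{\kappa_l}\le\sqrt2$, their terms $14r_l$ sum to $O(\Lambda\sqrt{FT})$ in expectation.

The values $Y_l$ and $Z_l$ are determined before the coin of their slot. Their expected sums over all slots are thus twice the expected sums in (11) and (12). We have $1/q_l\le\Lambda^3(F+\sqrt{FT/\kappa_l})$. Inequality (5) now gives
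$$r_l\,\mathbb E\sum_t(Y_l+Z_l)=O\big(\Lambda^{12}(T\Phi+T\Psi+\sqrt{FT})\big).$$
Summing over levels and using $cr_L\le2\Gamma\Psi$ proves the theorem. ∎

## Appendix E: Proof of Theorem 3

Since $|1-e^{i\omega}|\ge2|\omega|/\pi$ on $[-\pi,\pi]$, we have $B(\Delta)\le w/(2\Delta)$ and $\Phi\le Fw/2$. Put $n=\lceil8\sqrt{KFT}\rceil\le T/3$, and suppose that $\rho\le F/(48n)$.

Give $c$ files the constant demand $1/2$ and the others demand zero. This array has $w=0$, so the expected number of placements of zero-demand files is at most $2T\rho\le FT/(24n)$. Cut time into blocks of $3n$ slots. There are at least $FT/(12n)$ pairs of a zero-demand file and a full block. For some pair, with probability at least $1/2$, the file is never cached in the block.

Change that file's demand in that block. Let it rise linearly to one over $n$ slots, stay there for $n$ slots, and return linearly to zero. The new array has $w=1/n$. The policy still misses it with probability at least $1/2$, so $TR(T)\ge n/4$. The assumed guarantee gives
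$$TR(T)\le KFT/(2n)+T\rho\le KFT/n\le n/64,$$
a contradiction. Hence $\rho>F/(48n)\ge\frac1{432}\sqrt{F/(KT)}$. ∎

## Appendix F: Proof of Theorem 4

Dictionaries contain at most $\Lambda^2$ sequences, so Lemma 2 applies. The cone programs have size polynomial in $T$, so the running time is polynomial. We first show that a bounded exact sequence can be recovered from its later values, whatever the roots of $P$ are.

**Lemma 5.** *For integers $\Lambda\le N\le T$ and $k\ge1$, there is $h\in\mathbb R^N$ with $\|h\|_2^2\le\Lambda/N$ and the following property. Every $P$-exact $u$ on $[t-Nk,t+Nk]$ with $|u|\le2$ satisfies*
$$\Big|u(t)-\sum_{j=1}^Nh_ju(t+jk)\Big|\le T^{-2}.$$

*Proof.* The vectors $(u(0),u(k),\dots,u((N-1)k))$ of exact sequences form a space of dimension at most $d+1$. Let $\varphi_0,\dots,\varphi_{N-1}$ be the rows of a matrix whose columns are an orthonormal basis of it. With $\lambda=T^{-7}$, put $V_i=\lambda I+\sum_{j>i}\varphi_j\varphi_j^\top$. Telescoping determinants gives
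$$\sum_i\ln\big(1+\|\varphi_i\|_{V_i^{-1}}^2\big)\le(d+1)\ln(1+1/\lambda)\le\Lambda/2.$$
Some $i$ therefore has $\|\varphi_i\|_{V_i^{-1}}^2\le\Lambda/N\le1$.

Put $g=V_i^{-1}\varphi_i$ and $h_j=\varphi_{i+j}^\top g$, with $h_j=0$ for $i+j\ge N$. Then
$$\varphi_i=\lambda g+\sum_jh_j\varphi_{i+j},\qquad \lambda\|g\|_2^2+\|h\|_2^2=\|\varphi_i\|_{V_i^{-1}}^2.$$
Translate $u$ so that slot $t$ moves to $ik$. Its coefficient vector has norm at most $2\sqrt N$. The error is then at most $2\sqrt{\lambda N}\le T^{-2}$. ∎

**Lemma 6.** *With probability at least $1-1/(2T)$, every level-$l$ point estimate with $2b_lB(\Delta_l)<1$ and $[t-b_l,t+b_l)\subseteq[1,T]$ has error at most $\Lambda^4\Delta_l$.*

*Proof.* We follow the argument of [12] and write $\Delta=\Delta_l$. Since $\sigma^2/M\le\Delta^2/(2\Lambda)$, a union bound gives $[\xi_f]_s\le\Delta$ for all files, levels and slots where it is defined, with the stated probability. Fourier inversion gives
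$$|(h\star u)(t)|\le\|h\|_A[u]_t,\qquad \|h\|_1\le\|h\|_A.$$
Also $[h\star u]_t\le\|h\|_1\max_{0\le j\le2N}[u]_{t+j}$. Hence $[\xi_f-h\star\xi_f]_t\le4\Lambda\Delta$ for every feasible $h$.

Take $h$ from Lemma 5 with $k=1$, and let $h^o$ be its convolution with itself. Then $\|h\|_1\le\sqrt\Lambda$ and $\|h^o\|_1\le\Lambda$. By Parseval's identity, $\|h^o\|_A=M\|h\|_2^2\le3\Lambda$, so $h^o$ is feasible.

Put $\nu=\mu_f-h^o\star\mu_f$. Apply Lemma 1 on $[t-N,t+4N]$, and use Lemma 5 with the operator identity $1-h^o=(1+h)(1-h)$. On $[t,t+2N]$ this gives
$$|\nu|\le(1+\Lambda)\Lambda\Delta+(1+\sqrt\Lambda)T^{-2}\le2\Lambda^2\Delta.$$
For $z=\mu_f-\tilde h\star\mu_f$, the choice of $\tilde h$ yields $[z]_t\le[\nu]_t+9\Lambda\Delta\le3\Lambda^2\Delta$. Filters commute, so $z=h^o\star z+\nu-\tilde h\star\nu$. Hence $|z(t)|\le17\Lambda^3\Delta$. Adding $|(\tilde h\star\xi_f)(t)|\le3\Lambda\Delta$ proves the lemma. ∎

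Let $\mathcal G$ now be the event that the conclusions of Lemma 6 and of Lemma 2, for all trackers, hold. It has probability at least $1-1/T$.

Fix a phase $H$ and a level $l$, and write $\Delta=\Delta_l$ and $B=B(\Delta_l)$. Note that $b_l\le10\Lambda\kappa_l$. When a check raises an alarm, there has been no earlier level-$l$ alarm since its window began. Its length is therefore still available, and its dictionary is unchanged. In particular, the level has at most $\Lambda^2$ alarms in the phase.

*Step 1: Reserved positions.* Checks at this level reserve at most $FTp_lb_l\le10X_l$ placements in expectation. Audits reserve $O(\Lambda^3X_l)$. The regret of a slot is at most $k_t$ plus the two bounds of Lemma 3. If $k_t=c$, it is at most $k_t$ alone. It remains to bound $r_l(Y_l+Z_l)$ over slots with $k_t<c$. In all such slots, the random draw is made.

Call a length $n$ *safe* if $3\Lambda nB<1$. If $b_l$ is not safe, then $\kappa_lB\ge1/(30\Lambda^2)$. By (4), $cr_l\le30\Lambda^{10}\Phi$, which is enough. Assume from now on that $b_l$ is safe. Lemma 6 then applies to all point estimates of this level. On $\mathcal G$, a completed check of a failure raises an alarm, and every alarm comes from a prediction with error above $r_l/2$.

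*Step 2: On $\mathcal G$, a safe length completes fewer than $\Lambda$ audits.* Consider a completed audit of the window $[s,s+n)$. The interval $[s-\Lambda n,s+(\Lambda+2)n)$ lies in $[1,T]$ and has at most $3\Lambda n$ slots. By Lemma 1, $\mu_f$ is within $\Lambda\Delta$ of an exact sequence there. Let $u_j\in\mathbb R^n$ be its restriction to $[s+jn,s+(j+1)n)$.

The $j$th added sequence is within $2\Lambda^4\Delta$ of $u_j$, which we call its *shadow*. All shadows lie in the space of $P$-exact sequences on $n$ slots. On that space, define
$$\Sigma=T^{-4}I+\sum_i\bar v_i\bar v_i^\top,$$
where $\bar v_i$ are the shadows of the dictionary entries $v_i$ before this audit.

Suppose that $\|u_j\|_{\Sigma^{-1}}\le1$ for all $1\le j\le\Lambda$. Lemma 5, with $N=\Lambda$ and $k=n$, gives $z=\sum_jh_ju_j$ within $T^{-2}$ of $u_0$, with $\|z\|_{\Sigma^{-1}}\le\sqrt\Lambda$. Put $g=\Sigma^{-1}z$ and $\alpha_i=\bar v_i^\top g$. Then
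$$z=T^{-4}g+\sum_i\alpha_i\bar v_i,\qquad T^{-4}\|g\|_2^2+\|\alpha\|_2^2\le\Lambda.$$
Thus $\|\alpha\|_1\le\Lambda^{3/2}$. On $[s,s+n)$,
$$\Big|\mu_f-\sum_i\alpha_iv_i\Big|\le\Lambda\Delta+(1+\sqrt\Lambda)T^{-2}+2\Lambda^{11/2}\Delta\le\Lambda^6\Delta\le\frac{r_l}{8\sqrt D}.$$
The dictionary therefore covered $f$. By Lemma 2, this contradicts the alarm.

Hence each audit at least doubles $\det\Sigma$. Over the first $\Lambda$ audits, the squared norms of the shadows sum to at most $4n\Lambda^2\le T^2$. So $\det\Sigma$ grows by a factor of at most $(1+T^6)^{d+1}<2^\Lambda$. This proves the claim.

*Step 3: Windows.* Let $n^*$ be the largest safe length kept by the level, or $b_l$ if it keeps none. Then
$$H/n^*\le4\Lambda+2T/X_l+6\Lambda TB.$$
At most $\Lambda^2+1$ windows are cut short, and at most $H/n^*$ full windows have length at least $n^*$.

By Step 2, on $\mathcal G$ a window of length $n<n^*$ can start only while length $2n$ is under audit. That audit lasts at most $2(\Lambda+2)n$ slots, so $O(\Lambda)$ such full windows start during it. The total number of windows is therefore $O(\Lambda^3+T/X_l+\Lambda TB)$.

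Each window, including a blind one, adds at most $FD\kappa_l$ to $\sum_tY_l$. Since $FT\kappa_l\Delta/X_l=X_l$, inequality (5) gives
$$r_l\sum_tY_l=O\big(\Lambda^{14}(T\Phi+T\Psi+X_l)\big).$$

*Step 4: Failures.* Call a slot *quiet* if, at its start, no running check was started on a level-$l$ failure. On $\mathcal G$, a check of a failure started in a quiet slot is followed within $b_l$ slots by an alarm or by the end of the phase. An alarm cancels all the level's checks. So there are at most $\Lambda^2+1$ such starts, and at most $b_l(\Lambda^2+1)$ slots that are not quiet.

There are never more than $T$ such starts, so their expected number is at most $\Lambda^2+2$. Failures are determined before the draw, and each is selected with probability $p_l$. The expected number of failures in quiet slots with a draw is thus at most $(\Lambda^2+2)/p_l$. Each slot that is not quiet has at most $F$ failures. Using also $Z_l\le c$ and (5),
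$$r_l\,\mathbb E\sum_{t:\,k_t<c}Z_l=O\big(\Lambda^{11}(T\Phi+T\Psi+X_l)\big).$$

*Step 5: Conclusion.* The choice of $\Delta_{\min}$ gives
$$X_l\le\sqrt{FT}+(\sigma^2cF)^{1/3}T^{2/3},\qquad cr_L\le2\Gamma\big(\Psi+(\sigma^2cF/T)^{1/3}\big).$$
Summing the preceding bounds over at most $\Lambda$ levels and $\Lambda$ phases, and dividing by $T$, proves the theorem. ∎
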